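\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\tg}{\tilde g}

\title{Optimal Optimistic Regret\\ from One-Sided Prediction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive and optimistic regret bound of Mohri and Yang charges the full
norm of every gradient prediction error. We prove a more general bound that
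can charge only a one-sided part of the error. This part vanishes whenever the
prediction is a subgradient at the comparator, however wrong it is at the
point played. No smoothness is needed. For every penalty $\psi$ with growth
between linear and quadratic, our regret exceeds the sum of the penalized
one-sided errors by $O\big(n\int_0^{GR/\sqrt n}s\,ds/\psi(s)\big)$ at all
times. Here $n$ is the dimension, $R$ is the radius of the domain, and $G$
bounds the errors. We prove a matching lower bound for every such $\psi$. We
also determine the minimax regret for squared one-sided errors up to an
absolute constant, and give a variant that does not need to know their sum.
\end{abstract}

\section{Introduction}

Online convex optimization methods learn from one subgradient at a time. They
can do much better than their worst-case guarantees if the next subgradient
can be predicted. This paper asks in what sense a prediction must be accurate
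in order to help.

In the usual protocol \citep{Zinkevich}, the learner plays $x_t$ in a compact
convex set $\cK\subset\bR^n$, pays $f_t(x_t)$ for a continuous convex $f_t$,
and observes one vector $g_t\in\partial f_t(x_t)$. Its regret against
$x\in\cK$ satisfies
\[
\Reg_T(x)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\ \le\
\Lin_T(x):=\sum_{t=1}^T g_t\cdot(x_t-x).
\]
Before playing, the learner has an arbitrary prediction $\tg_t$ of $g_t$. We
write $e_t=g_t-\tg_t$ for the error and $r_{0:t}=r_0+\dots+r_t$.

\citet{MY} joined adaptive regularization \citep{DHS,MS} with optimistic
prediction \citep{Chiang,RS} in an algorithm called AO-FTRL. Suppose that
$r_t\ge0$ is minimized at $x_t$ and that $r_{0:t}$ is $1$-strongly convex for a
norm $\|\cdot\|_{(t)}$. Their Theorem~1 states that
\begin{equation}\label{eq:MY}
\Reg_T(x)\le r_{0:T}(x)+\sum_{t=1}^T\|e_t\|_{(t),*}^2 .
\end{equation}
The sum can be halved \citep{JGS}. Building on MetaGrad \citep{vEK},
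\citet{CLW} replaced the norm of the error by its component toward the
comparator:
\begin{equation}\label{eq:CLW}
\Reg_T(x)=\tilde O\Big(n+\sqrt{n\textstyle\sum_t z_t(x)^2}\Big),
\qquad z_t(x):=e_t\cdot(x-x_t).
\end{equation}
Both bounds judge the prediction at the point played, and both charge errors of
either sign. For smooth losses one can instead use the loss or the gradient at
the comparator \citep{SST,GHU}. For nonsmooth losses, subgradients at
arbitrarily close points may be far apart, and those arguments do not apply.

A separate line of work proves small-loss bounds without smoothness or
predictions \citep{PPS}. The strongest result we know is due to
\citet{Sakaue}, who extends the revocation technique of \citet{Gupta}. On the
unit ball, with gradients of norm at most one, it gives
\begin{equation}\label{eq:Sakaue}
\Reg_T(x)=O\Big(\sqrt n+n^{1/4}\sqrt{\textstyle\sum_t[g_t\cdot(x-x_t)]_+}\Big).
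\end{equation}
This bound is one-sided but of first order. Its proof passes from absolute
values to positive parts through the identity
$\sum_t|g_t\cdot(x-x_t)|=\Lin_T(x)+2\sum_t[g_t\cdot(x-x_t)]_+$. That step is
unavailable if $g_t$ is replaced by $e_t$, or if the penalty is nonlinear.

We show that it suffices to charge $z_t^+(x):=\max\{z_t(x),0\}$, for arbitrary
predictions and with penalties as small as quadratic. To see what this gains,
define the \emph{gap} of the prediction at $x$ by
\[
\gamma_t(x)=f_t(x)-\tg_t\cdot x-\min_{y\in\cK}\big(f_t(y)-\tg_t\cdot y\big).
\]
It is the least $\gamma$ for which $\tg_t$ is a $\gamma$-subgradient of $f_t$
at $x$. Let $D$ be the diameter of $\cK$ in any norm. The subgradient
inequalities at $x_t$ and at $x$ give
\begin{equation}\label{eq:gap}
z_t^+(x)\le\gamma_t(x)\le D\inf_{g\in\partial f_t(x)}\|g-\tg_t\|_* ,
\end{equation}
and clearly also $z_t^+(x)\le D\|e_t\|_*$. So the prediction need only be
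accurate \emph{at the comparator}. For example, if
$f_t(y)=\tg_t\cdot y+|v_t\cdot(y-x)|$ with unit vectors $v_t$, every error can
have norm one while every gap is zero.

Section~\ref{sec:alg} gives an algorithm and a bound that contains
\eqref{eq:MY} as a special case. Section~\ref{sec:apps} derives a guarantee for
general penalties. In particular, suppose that $\cK$ lies in a ball of radius
$R$, that $\|e_t\|_2\le G$ and $\sum_t\|e_t\|_2^2\le E$, and that
$\sum_t z_t^+(x)^2\le W$. Given these parameters, we obtain regret of order
\begin{equation}\label{eq:rate}
\min\left\{R\sqrt E,\ \ GR\sqrt n+\sqrt{nW\log\Big(1+\frac{R^2E}{nW}\Big)}\right\}.
\end{equation}
The first entry is the rate given by \eqref{eq:MY}. The square root involving
$W$ never exceeds it, and grows only as $\sqrt{\log E}$ for fixed $W$.
Section~\ref{sec:cone} removes the need to know $W$ and $E$, at the cost of a
larger logarithm. Section~\ref{sec:lower} shows that on the ball both
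\eqref{eq:rate} and the bound for each penalty are optimal up to absolute
constants.

\section{Tilted Adaptive and Optimistic Follow-the-Regularized-Leader algorithms}

\subsection{TAO-FTRL algorithm}\label{sec:alg}

We make two changes to AO-FTRL. The first is to add, after round $t$, a Huber
function of $z_t(x)$ with slope $w_t$ and width $h_t$:
\[
H_t(x)=\begin{cases}
w_t\,z_t(x)^2/(2h_t)&\text{if }|z_t(x)|\le h_t,\\
w_t|z_t(x)|-w_th_t/2&\text{otherwise.}
\end{cases}
\]
Once a minimizer leaves the strip $|z_t|<h_t$, this term is permanently
replaced by its tangent. This is a version of the revocation of \citet{Gupta}
and \citet{Sakaue}.

The second change is to \emph{tilt} the observed gradient from $g_t$ to
$g_t+w_te_t$. The resulting term $w_tz_t+H_t$ has curvature on both sides of
$x_t$, yet it is at most $2w_tz_t^+$. Corrections to the observed losses are
familiar from the experts setting \citep{SL,CLW}. The role of this one is to
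make the bound one-sided.

Algorithm~\ref{alg} maintains an objective $F$ and a set $I$ of active rounds.
The operation \textsc{Revoke}$(y)$ acts on every $i\in I$ with
$|z_i(y)|\ge h_i$. It removes $i$ from $I$ and replaces the summand $H_i$ of
$F$ by its tangent at $y$, which is
\begin{equation}\label{eq:tangent}
x\mapsto\sgn(z_i(y))\,w_iz_i(x)-w_ih_i/2 .
\end{equation}

\begin{algorithm}[t]
\caption{TAO-FTRL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} regularizer $r_0\ge0$. Set $F=r_0$ and $I=\emptyset$.
\For{$t=1,2,\dots$}
\State Receive $\tg_t$. Play $x_t=\argmin_{x\in\cK}F(x)+\tg_t\cdot x$, and call \textsc{Revoke}$(x_t)$.
\State Observe $g_t$. Choose $r_t\ge0$ that is minimized over $\cK$ at $x_t$.
\State Let $\Phi_t(x)=F(x)+r_t(x)+\tg_t\cdot(x-x_t)$.
\State Let $\Delta_t(w)=\Phi_t(x_t)-\min_{x\in\cK}\big[\Phi_t(x)+(1+w)z_t(x)\big]$.
\State Choose $w_t,h_t\ge0$, and set $\delta_t=\Delta_t(w_t)$.
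\State Set $F\gets\Phi_t+(1+w_t)z_t$ and $y_t=\argmin_{\cK}F$. Call \textsc{Revoke}$(y_t)$.\label{line:tilt}
\State If $w_th_t>0$, add $H_t$ to $F$ and add $t$ to $I$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following guarantee holds for every sequence of vectors $g_t,\tg_t$, even
if $g_t$ is chosen after seeing $x_t$. It allows $\cK$ to be unbounded, which
we use in Section~\ref{sec:cone}.

\begin{theorem}[TAO-FTRL]\label{th:main}
Let $\cK$ be closed and convex. Let the $r_t\ge0$ be continuous, with $r_t$
minimized at $x_t$ for $t\ge1$ and $r_{0:t}$ $1$-strongly convex for
$\|\cdot\|_{(t)}$ for $t\ge0$. Let $I_T$ be the active set after round $T$.
Then, for all $T$ and all $x\in\cK$,
\begin{equation}\label{eq:main}
\Lin_T(x)\le r_{0:T}(x)+\sum_{t=1}^T\big(\delta_t+2w_tz_t^+(x)\big)
-\frac12\sum_{t\le T,\ t\notin I_T}w_th_t .
\end{equation}
Moreover, for $t\le T$,
\begin{equation}\label{eq:stab}
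0\le\delta_t\le\frac{(1+w_t)^2}{2}\|e_t\|_{[t],*}^2,
\quad\text{where}\quad
\|v\|_{[t]}^2=\|v\|_{(t)}^2+\sum_{i\in I_T,\ i<t}\frac{w_i}{h_i}(e_i\cdot v)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Every objective is continuous and strongly convex, so its minimizer exists and
is unique. Each $H_i$ is differentiable. Thus \textsc{Revoke}$(y)$ preserves
the value and all directional derivatives of $F$ at $y$, and it leaves $F$
convex. If $y$ minimized $F$ plus a linear function before the call, it still
does afterwards.

Let $F_t$ be the objective at the end of round $t$ and let $m_t=\min_\cK F_t$,
so that $m_0\ge0$. By the preceding remark and the condition on $r_t$, the
point $x_t$ minimizes $\Phi_t$. Also
\[
\Phi_t(x_t)=F_{t-1}(x_t)+r_t(x_t)\ge m_{t-1}.
\]
After line~\ref{line:tilt}, the minimum of $F$ is $\Phi_t(x_t)-\delta_t$.
Adding $H_t\ge0$ cannot lower it. Hence $m_t\ge m_{t-1}-\delta_t$, and
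\[
-\sum_{t=1}^T\delta_t\le F_T(x)=r_{0:T}(x)-\Lin_T(x)
+\sum_{t=1}^T\big(w_tz_t(x)+P_t(x)\big).
\]
Here $P_t=H_t$ if $t\in I_T$, $P_t$ has the form \eqref{eq:tangent} if $t$ was
revoked, and $P_t=0$ if $w_th_t=0$. In the first case $P_t\le w_t|z_t|$. In the
other two, $P_t\le w_t|z_t|-w_th_t/2$. Since $z+|z|=2z^+$, we obtain
\eqref{eq:main}.

Taking $x=x_t$ in the definition of $\Delta_t$ shows that $\delta_t\ge0$. Now
let $i\in I_T$ with $i<t$. This index survived both calls to \textsc{Revoke} in
round $t$. So $|z_i|<h_i$ at $x_t$ and at $y_t$, and $H_i$ is quadratic on the
segment between them. On that segment, $\Phi_t$ is therefore $1$-strongly
convex for $\|\cdot\|_{[t]}$. As it is minimized at $x_t$, we have
$\Phi_t(y_t)-\Phi_t(x_t)\ge\frac12\|y_t-x_t\|_{[t]}^2$. It follows that
\[
\delta_t\le(1+w_t)\,e_t\cdot(x_t-y_t)-\tfrac12\|x_t-y_t\|_{[t]}^2
\le\tfrac12(1+w_t)^2\|e_t\|_{[t],*}^2 .\qedhere
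\]
\end{proof}

With $w_t=0$, the algorithm is AO-FTRL and the theorem gives \eqref{eq:MY} with
the known factor $\frac12$. With $w_t>0$, the negative sum in \eqref{eq:main}
can refund the cost $\delta_t$ of every revoked round. We now choose the
parameters so that it does.

Call $\psi\colon[0,\infty)\to[0,\infty)$ a \emph{penalty} if $\psi(0)=0$ and,
on $(0,\infty)$,
\[
0<\psi(s)\le s,\qquad \psi(s)/s\text{ is nondecreasing},\qquad
\psi(s)/s^2\text{ is nonincreasing}.
\]
Examples are $\min\{s,\eta s^p\}$ with $\eta>0$ and $1\le p\le2$. A penalty is
an increasing Lipschitz bijection of $[0,\infty)$, and
$\psi'(s)\le2\psi(s)/s$ almost everywhere.

Put $w(s)=\psi(s)/(2s)\le\frac12$, extended by continuity to $s=0$. The
\emph{$\psi$-rule} picks $s_t\ge0$ and sets the parameters by
\begin{equation}\label{eq:rule}
\Delta_t(w(s_t))=\psi(s_t),\qquad w_t=w(s_t),\qquad h_t=8s_t .
\end{equation}
Such an $s_t$ exists by the intermediate value theorem. Indeed, $\Delta_t$ is
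finite and convex on $\bR$, so $s\mapsto\Delta_t(w(s))$ is continuous, bounded
and nonnegative. The rule thus needs one scalar root search per round.

\begin{corollary}\label{cor:rule}
Under the assumptions of Theorem~\ref{th:main}, the $\psi$-rule gives
\[
\Lin_T(x)\le r_{0:T}(x)+\sum_{t=1}^T\psi\big(z_t^+(x)\big)+2\sum_{t\in I_T}\delta_t,
\qquad
\delta_t\le\tfrac98\|e_t\|_{[t],*}^2\le\tfrac98\|e_t\|_{(t),*}^2 .
\]
\end{corollary}

\begin{proof}
For $z\ge0$ we have $2w_tz\le\psi(z)+\delta_t$. Indeed, if $z\le s_t$ then
$2w_tz\le\psi(s_t)=\delta_t$, and if $z>s_t$ then $2w_t\le\psi(z)/z$.
Substitute this and $w_th_t/2=2\delta_t$ in \eqref{eq:main}, and use
$w_t\le\frac12$ in \eqref{eq:stab}.
\end{proof}

The sum of squared norms in \eqref{eq:MY} now runs only over the rounds that
are still active. Each of these shrinks the dual norm for all later ones. As a
result, their total can stay bounded for all time, as we show next. The
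remaining proofs are in the Appendix.

\subsection{Applications}\label{sec:apps}

Throughout this subsection we take $r_t=0$ for $t\ge1$.

\subsubsection{General penalties}

Let $\rho\colon\cK\to[0,R^2]$ be continuous and $1$-strongly convex for a norm
$\|\cdot\|$. Let $\kappa$ be such that $|v|\le\|v\|\le\kappa|v|$ for all $v$,
for some Euclidean norm $|\cdot|$. We have $\kappa=1$ in the Euclidean case,
and John's theorem always allows $\kappa\le\sqrt n$. Define
\[
\bar s=\frac{GR}{\sqrt n},\qquad
\cJ(\psi)=n\int_0^{\bar s}\frac{s}{\psi(s)}\,ds .
\]

\begin{theorem}[General penalties]\label{th:psi}
Assume that $\|e_t\|_*\le G$ for all $t$. Run TAO-FTRL with the $\psi$-rule and
$r_0=2G^2\rho/\psi(\bar s)$. Then, for all $T$ and all $x\in\cK$,
\[
\Reg_T(x)\le\sum_{t=1}^T\psi\big(z_t^+(x)\big)+194\,(1+\log\kappa)\,\cJ(\psi).
\]
\end{theorem}

By \eqref{eq:gap}, we may replace $z_t^+(x)$ by $\gamma_t(x)$. The gradients
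and predictions may be arbitrarily large, since only their difference is
bounded.

Take first $\psi(s)=s$, and suppose that every prediction is a subgradient at
$x$. On a Euclidean ball of radius $R$, the regret against $x$ is
$O(GR\sqrt n)$ at all times. On the simplex, with the entropy regularizer and
$\|e_t\|_\infty\le G$, it is $O(G\sqrt n\log^{3/2}n)$.

Next, let $1\le p<2$ and suppose that $\sum_tz_t^+(x)^p\le\Gamma$. For
$\psi(s)=\min\{s,\eta s^p\}$ we have
$\cJ(\psi)\le n\bar s+n\bar s^{2-p}/(\eta(2-p))$. On the ball, tuning $\eta$
gives
\[
\Reg_T(x)=O\Big(GR\sqrt n+n^{p/4}(GR)^{1-p/2}\sqrt{\Gamma/(2-p)}\Big).
\]
The case $p=1$, $\tg_t=0$ is the rate \eqref{eq:Sakaue}. In that case
\citet{Sakaue} also avoids tuning and obtains a finer dependence on the domain.
We do not recover those two refinements.

\subsubsection{Squared errors}

For a quadratic penalty, the integral $\cJ(\psi)$ diverges logarithmically at
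zero. The total error determines where it can be cut off. Write
\[
W_T(x)=\sum_{t=1}^Tz_t^+(x)^2,\qquad E_T=\sum_{t=1}^T\|e_t\|_2^2 .
\]

\begin{theorem}[Squared errors]\label{th:sq}
Let $\cK$ be closed and convex, and assume that $\|e_t\|_2\le G$. Run TAO-FTRL
with $r_0=\frac\beta2\|\cdot\|_2^2$ and the rule for
$\psi(s)=\min\{s,\eta s^2\}$. Then, for all $T$ and all $x\in\cK$,
\begin{equation}\label{eq:sq}
\Lin_T(x)\le\frac\beta2\|x\|_2^2+\eta W_T(x)+\frac{192nG^2}{\beta}
+\frac{39n}{\eta}\log\Big(1+\frac{\eta E_T}{16n\beta}\Big).
\end{equation}
Given $R,W,E>0$, put $L=\log(1+R^2E/(nW))$, $\eta=\sqrt{nL/W}$ and
$\beta=20G\sqrt n/R+\eta W/R^2$. If $\|x\|_2\le R$, $W_T(x)\le W$ and
$E_T\le E$, then
\[
\Reg_T(x)\le20GR\sqrt n+41\sqrt{nWL}.
\]
\end{theorem}

Theorem~\ref{th:main} with $w_t=0$ and $r_0=\frac{\sqrt E}{2R}\|\cdot\|_2^2$
gives regret at most $R\sqrt E$. Choosing the better of the two settings yields
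\eqref{eq:rate}.

The gain can be large even without predictions. Fix $n$, $G$ and $R$, and let
$\|e_t\|_2=G$ and $\gamma_t(x)=T^{-1/2}$ in every round. Then $R\sqrt E$ has
order $T^{1/2}$, the small-loss bound from \eqref{eq:Sakaue} has order
$T^{1/4}$, and \eqref{eq:rate} has order $\sqrt{\log T}$.

\subsubsection{Stochastic optimization}

\begin{corollary}\label{cor:stoch}
Let $\cK$ lie in the centered Euclidean ball of radius $R$. Let $f_1,f_2,\dots$
be i.i.d.\ convex functions with mean $f$ and observed subgradients of norm at
most $G$. Let $x^*$ minimize $f$, and let $\sigma>0$ satisfy
$\bE[(f_1(x^*)-\min_\cK f_1)^2]\le\sigma^2$. Run the algorithm of
Theorem~\ref{th:sq} with $\tg_t=0$, $W=T\sigma^2$ and $E=TG^2$. Then the average
iterate $\bar x_T$ satisfies
\[
\bE f(\bar x_T)-f(x^*)\le\frac{20GR\sqrt n}{T}
+41\sigma\sqrt{\frac nT\log\Big(1+\frac{G^2R^2}{n\sigma^2}\Big)} .
\]
\end{corollary}

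By \eqref{eq:gap}, it is enough that $\sigma^2\ge4R^2\,\bE\|g^*\|_2^2$ for some
selection $g^*\in\partial f_1(x^*)$. Thus the $T^{-1/2}$ term is governed by
the gradients at the optimum, and $G$ enters it only through the logarithm.

\subsection{Conic TAO-FTRL algorithm}\label{sec:cone}

To avoid tuning, we run the algorithm on a cone over $\cK$, where the scale of
the comparator acts as a learning rate. This lifting goes back to \citet{ABH}.
It is used to remove learning rates by \citet{Asgari} and \citet{GKO}.
Predictions require a scalar fixed point, as in \citet{WHL}.

Let $\cK$ be compact and contained in the centered ball of radius $R$, and set
\[
\hat\cK=\{\theta\,(1,x/R):\theta\ge0,\ x\in\cK\}\subset\bR^{n+1}.
\]
We run the algorithm of Theorem~\ref{th:sq} on $\hat\cK$ with $\eta=1$ and
$\beta=G^2R^2$. In round $t$, let $p_t(c)$ be the point that it would play
given the prediction $(-c,R\tg_t)$. The round proceeds as follows.
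\begin{enumerate}
\item Find $c_t\in\{\tg_t\cdot x:x\in\cK\}$ with
$(-c_t,R\tg_t)\cdot p_t(c_t)=0$, and supply the prediction $(-c_t,R\tg_t)$.
\item If $p_t(c_t)=\theta(1,x/R)$ with $\theta>0$, play $x_t=x$. Otherwise play
any $x_t\in\cK$ with $\tg_t\cdot x_t=c_t$.
\item Observe $g_t$ and supply the gradient $(-g_t\cdot x_t,Rg_t)$.
\end{enumerate}

\begin{theorem}[Conic TAO-FTRL]\label{th:cone}
This procedure is well defined. If $\|e_t\|_2\le G$ for all $t$, then
simultaneously for all $T$ and all $x\in\cK$,
\[
\Reg_T(x)\le60\sqrt{n\big(G^2R^2+W_T(x)\big)\log\Big(e+\frac{E_T}{nG^2}\Big)} .
\]
\end{theorem}

This is a bound of the form \eqref{eq:CLW} in which every round with
$z_t(x)<0$ has been deleted from the sum. The algorithm uses only $\cK$, $R$
and $G$.

\section{Lower bounds}\label{sec:lower}

All the lower bounds below hold for randomized learners against sequences fixed
in advance. They hold even if the learner knows $T$ and sees the whole of $f_t$
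after round $t$. They are stated with the gaps $\gamma_t$, so by \eqref{eq:gap}
they also apply to guarantees stated with $z_t^+$.

\subsection{Optimality of the rates}\label{sec:opt}

In this subsection, $\cK$ is the centered Euclidean ball of radius $R$.

\begin{theorem}[Every penalty]\label{th:lowpsi}
Let $\psi$ be a penalty and let $\tg_t=0$. Suppose that a learner guarantees
\[
\bE\,\Reg_T(x)\le\sum_{t=1}^T\psi(\gamma_t(x))+A
\]
for all $T$, all $G$-Lipschitz convex losses and all $x\in\cK$. Then
$A\ge\cJ(\psi)/1200$.
\end{theorem}

Together with Theorem~\ref{th:psi}, this shows that the best $A$ is
$\Theta(\cJ(\psi))$, uniformly in $\psi$, $n$, $G$ and $R$. In particular, a
guarantee with $A$ independent of $T$ exists if and only if $s/\psi(s)$ is
integrable at zero.

For squared errors, consider all finite sequences of losses and predictions for
which $\|e_t\|_2\le G$ and $E_T\le E$, whatever points are played. Consider
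also all comparators with $\sum_t\gamma_t(x)^2\le W$. Let $\cV$ be the infimum
over learners of the supremum of $\bE\,\Reg_T(x)$ over these sequences and
comparators.

\begin{theorem}[Minimax regret]\label{th:minimax}
For all $n\ge1$, $G,R,W>0$ and $E\ge G^2$, the value $\cV$ is within absolute
constant factors of \eqref{eq:rate}.
\end{theorem}

\subsection{The cost of not knowing $W$}\label{sec:adapt}

Theorem~\ref{th:cone} has a larger logarithm than \eqref{eq:rate}. Some such
loss is unavoidable. This follows from the known trade-off between the regrets
against two comparators \citep{EKMW,SM}, which takes the following form here.

\begin{proposition}\label{prop:adapt}
Let $\cK=[-1,1]$, $\tg_t=-1$ and $f_t(x)=\sigma_tx$ with $\sigma_t\in\{\pm1\}$,
so that $\gamma_t(-1)=0$ for all $t$. For a given learner, let $A_\pm$ be the
maximum of $\bE\,\Reg_T(\pm1)$ over all sign sequences. As $T\to\infty$:
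\begin{enumerate}
\item if $A_+=O(\sqrt T)$, then $A_-=\Omega(\sqrt T)$;
\item if $A_-\le T^{1/4}$, then $A_+=\Omega(\sqrt{T\log T})$.
\end{enumerate}
\end{proposition}

By the first statement, any algorithm with the usual guarantee
$O(R\sqrt{E_T})$ has regret $\Omega(\sqrt T)$ on some sequence against a
comparator whose gaps are all zero. So our bounds cannot come from a better
analysis of such an algorithm, and no single algorithm attains \eqref{eq:rate}
for all $W$. On this example, Theorem~\ref{th:cone} gives $A_-=O(\sqrt{\log T})$
and $A_+=O(\sqrt{T\log T})$. The latter matches the second statement.

\section{Conclusion}

We extended the adaptive and optimistic bound of Mohri and Yang so that
predictions are judged by a one-sided error, which is controlled by their
accuracy at the comparator. On the Euclidean ball, the resulting guarantees are
optimal up to constants for every penalty, and so is the rate \eqref{eq:rate}.
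These rates require the penalty or the error budgets to be chosen in advance.
The conic variant does not, but in high dimension its bound can exceed
$R\sqrt{E_T}$ by more than a logarithm. We leave open whether one algorithm can
attain \eqref{eq:rate} for all $W$ up to logarithmic factors.

\begin{thebibliography}{99}
\small
\bibitem[Abernethy et~al.(2011)]{ABH} J.~Abernethy, P.~Bartlett and E.~Hazan. Blackwell approachability and no-regret learning are equivalent. \emph{COLT}, 2011.
\bibitem[Asgari(2026)]{Asgari} K.~Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190, 2026.
\bibitem[Ben-David et~al.(2009)]{BPS} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Chen et~al.(2021)]{CLW} L.~Chen, H.~Luo and C.-Y.~Wei. Impossible tuning made possible: a new expert algorithm and its applications. \emph{COLT}, 2021.
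\bibitem[Chiang et~al.(2012)]{Chiang} C.-K.~Chiang, T.~Yang, C.-J.~Lee, M.~Mahdavi, C.-J.~Lu, R.~Jin and S.~Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.
\bibitem[Duchi et~al.(2011)]{DHS} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem[Even-Dar et~al.(2008)]{EKMW} E.~Even-Dar, M.~Kearns, Y.~Mansour and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
\bibitem[Gao et~al.(2026)]{GHU} W.~Gao, C.~He and M.~Udell. Small gradient norm regret for online convex optimization. Preprint, 2026.
\bibitem[Grand-Cl\'ement et~al.(2026)]{GKO} J.~Grand-Cl\'ement, J.~Kwon and F.~Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
\bibitem[Gupta et~al.(2026)]{Gupta} Gupta et al. Work on metric-update revocation for online inverse optimization, 2026, as described in \citet{Sakaue}.
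\bibitem[Hazan et~al.(2007)]{HAK} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[Joulani et~al.(2020)]{JGS} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari. A modular analysis of adaptive (non-)convex optimization. \emph{Theoretical Computer Science}, 2020.
\bibitem[McMahan and Streeter(2010)]{MS} H.~B.~McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. \emph{COLT}, 2010.
\bibitem[Mohri and Yang(2015)]{MY} M.~Mohri and S.~Yang. Accelerating optimization via adaptive prediction. arXiv preprint, September 2015.
\bibitem[Paes Leme et~al.(2022)]{PPS} R.~Paes Leme, C.~Podimata and J.~Schneider. Corruption-robust contextual search through density updates. \emph{COLT}, 2022.
\bibitem[Rakhlin and Sridharan(2013)]{RS} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
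\bibitem[Sakaue(2026)]{Sakaue} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem[Srebro et~al.(2010)]{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\bibitem[Steinhardt and Liang(2014)]{SL} J.~Steinhardt and P.~Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. \emph{ICML}, 2014.
\bibitem[Streeter and McMahan(2012)]{SM} M.~Streeter and H.~B.~McMahan. No-regret algorithms for unconstrained online convex optimization. \emph{NIPS}, 2012.
\bibitem[van Erven and Koolen(2016)]{vEK} T.~van Erven and W.~Koolen. MetaGrad: multiple learning rates in online learning. \emph{NIPS}, 2016.
\bibitem[Wei et~al.(2016)]{WHL} C.-Y.~Wei, Y.-T.~Hong and C.-J.~Lu. Tracking the best expert in non-stationary stochastic environments. \emph{NIPS}, 2016.
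\bibitem[Zinkevich(2003)]{Zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:apps}}

The next lemma bounds the cost of the active rounds. Part (b) is the
log-determinant argument of \citet{HAK}. Part (a) replaces the logarithm by a
function adapted to the penalty. Bounded trace potentials serve the same
purpose for linear penalties in the work on revocation; see \citet{Sakaue} and
the references there.

\begin{lemma}\label{lem:pot}
Let $c\colon(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. Let
$v_1,\dots,v_m\in\bR^n$ have Euclidean norm at most $B$, and let
$d_1,\dots,d_m>0$. Put $M_0=\beta\,\mathrm{Id}$ with $\beta>0$, and
$M_j=M_{j-1}+c(d_j)v_jv_j^\top$. Assume that, for all $j$,
\[
d_j\,c(d_j)\le\tfrac1{16},\qquad d_j\le\tfrac98\,v_j^\top M_{j-1}^{-1}v_j .
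\]
\begin{enumerate}
\item[(a)] We have $\displaystyle\sum_jd_j\le3n\int_0^{2B^2/\beta}\frac{db}{b\,c(b)}$.
\item[(b)] If $c$ is constant, then
$\displaystyle\sum_jd_j\le\frac{6n}{5c}\log\Big(1+\frac{c\sum_j\|v_j\|_2^2}{n\beta}\Big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=v_j^\top M_{j-1}^{-1}v_j\ge8d_j/9$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:post}
v_j^\top M_j^{-1}v_j=\frac{q}{1+c(d_j)q}\ge\frac{8d_j/9}{1+1/18}\ge\frac56d_j .
\end{equation}

(a) We may assume that the integral is finite. Define
$U(a)=\int_0^{2B^2/a}db/(b\,c(b))\ge0$ for $a>0$. Its derivative
$U'(a)=-1/(a\,c(2B^2/a))$ is increasing, so $U$ is convex. Let $(a_k,u_k)$ be
the eigenvalues and orthonormal eigenvectors of $M_j$. Jensen's inequality and
then convexity give
\[
\tr U(M_{j-1})\ge\sum_kU(u_k^\top M_{j-1}u_k)
\ge\sum_k\big[U(a_k)-U'(a_k)\,c(d_j)(u_k\cdot v_j)^2\big].
\]
Therefore
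\[
\tr U(M_{j-1})-\tr U(M_j)\ge
\sum_k\frac{(u_k\cdot v_j)^2}{a_k}\cdot\frac{c(d_j)}{c(2B^2/a_k)} .
\]
By \eqref{eq:post}, $\sum_k(u_k\cdot v_j)^2/a_k\ge5d_j/6$. The indices with
$2B^2/a_k<d_j$ contribute at most $d_j/2$ to this sum. The other indices thus
contribute at least $d_j/3$, and they satisfy $c(2B^2/a_k)\le c(d_j)$. So the
trace falls by at least $d_j/3$ at step $j$. It starts at $nU(\beta)$ and stays
nonnegative, which proves (a).

(b) We have
\[
c\,v_j^\top M_j^{-1}v_j=1-\frac{\det M_{j-1}}{\det M_j}
\le\log\frac{\det M_j}{\det M_{j-1}} .
\]
Sum over $j$, and use \eqref{eq:post} and $\det M_m\le(\tr M_m/n)^n$.
\end{proof}

Under the $\psi$-rule, every $t\in I_T$ has $s_t>0$ and
\begin{equation}\label{eq:curv}
\delta_t=\psi(s_t),\qquad\frac{w_t}{h_t}=\frac{\psi(s_t)}{16s_t^2},\qquad
\delta_t\,\frac{w_t}{h_t}\le\frac1{16}.
\end{equation}
Suppose that $\|v\|_{(t)}^2\ge\beta\|v\|_2^2$. Dropping terms from the norm in
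\eqref{eq:stab} only increases its dual. Hence Lemma~\ref{lem:pot} applies to
the pairs $(e_t,\delta_t)$ along any subset of $I_T$ on which
$w_t/h_t=c(\delta_t)$.

\begin{proof}[Proof of Theorem~\ref{th:psi}]
Choose coordinates in which $|\cdot|=\|\cdot\|_2$, so that
$\|e_t\|_2\le\kappa G$. Put $\bar b=\psi(\bar s)$ and $\beta=2G^2/\bar b$. We
may take $\|v\|_{(t)}^2=\beta\|v\|^2\ge\beta\|v\|_2^2$. By
Corollary~\ref{cor:rule}, $\delta_t\le9G^2/(8\beta)\le\bar b$.

Define $c(b)=b/(16\,\psi^{-1}(b)^2)$ for $b\le\bar b$, and $c(b)=c(\bar b)$ for
$b>\bar b$. This function is continuous and nonincreasing, and
$w_t/h_t=c(\delta_t)$ on $I_T$ by \eqref{eq:curv}. Apply Lemma~\ref{lem:pot}(a)
with $B=\kappa G$, and substitute $b=\psi(s)$ on $(0,\bar b]$:
\[
\sum_{t\in I_T}\delta_t\le3n\int_0^{\kappa^2\bar b}\frac{db}{b\,c(b)}
=48n\int_0^{\bar s}\frac{s^2\psi'(s)}{\psi(s)^2}\,ds
+96n\,\frac{\bar s^2}{\psi(\bar s)}\log\kappa .
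\]
We have $\psi'(s)\le2\psi(s)/s$. Since $s/\psi(s)$ is nonincreasing, we also
have $n\bar s^2/\psi(\bar s)\le\cJ(\psi)$. The right side is thus at most
$96(1+\log\kappa)\cJ(\psi)$. Finally,
$r_0(x)\le\beta R^2=2n\bar s^2/\psi(\bar s)\le2\cJ(\psi)$.
Corollary~\ref{cor:rule} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sq}]
Split $I_T$ in two. On the rounds with $s_t>1/\eta$, we have
$w_t/h_t=1/(16\delta_t)$. Lemma~\ref{lem:pot}(a) with $c(b)=1/(16b)$ bounds the
sum of their $\delta_t$ by $96nG^2/\beta$. On the other rounds,
$w_t/h_t=\eta/16$. Lemma~\ref{lem:pot}(b) bounds the sum of their $\delta_t$ by
\[
\frac{96n}{5\eta}\log\Big(1+\frac{\eta E_T}{16n\beta}\Big).
\]
Corollary~\ref{cor:rule} and $\psi(s)\le\eta s^2$ now give \eqref{eq:sq}.

With the stated parameters, $\eta W=nL/\eta=\sqrt{nWL}$ and
$\eta E/(16n\beta)\le R^2E/(nW)$. The four terms of \eqref{eq:sq} are then at
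most
\[
10GR\sqrt n+\tfrac12\sqrt{nWL},\qquad\sqrt{nWL},\qquad10GR\sqrt n,\qquad
39\sqrt{nWL}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stoch}]
By \eqref{eq:gap}, $\bE\,W_T(x^*)\le W$. Taking expectations in \eqref{eq:sq}
and bounding the four terms as above gives
$\bE\,\Reg_T(x^*)\le20GR\sqrt n+41\sqrt{nWL}$. Since $x_t$ is independent of
$f_t$, Jensen's inequality gives
$T(\bE f(\bar x_T)-f(x^*))\le\bE\,\Reg_T(x^*)$.
\end{proof}

\section{Proofs for Section~\ref{sec:cone}}

\begin{proof}[Proof of Theorem~\ref{th:cone}]
The cone $\hat\cK$ is closed and convex. By strong convexity, $p_t(c)$ is
continuous in $c$. For $p=\theta(1,x/R)$ we have
$(-c,R\tg_t)\cdot p=\theta(\tg_t\cdot x-c)$. Hence $(-c,R\tg_t)\cdot p_t(c)$ is
nonnegative at $c=\min_\cK\tg_t\cdot x$ and nonpositive at
$c=\max_\cK\tg_t\cdot x$. So $c_t$ exists.

In both cases of step~2, we have $c_t=\tg_t\cdot x_t$ and
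$p_t:=p_t(c_t)=\theta_t(1,x_t/R)$ for some $\theta_t\ge0$. The lifted gradient
and error are
\[
\hat g_t=(-g_t\cdot x_t,Rg_t),\qquad\hat e_t=(-e_t\cdot x_t,Re_t).
\]
Both are orthogonal to $p_t$, and $\|\hat e_t\|_2^2\le2R^2\|e_t\|_2^2$. For
$p=\theta(1,x/R)$ with $\theta>0$, we have $\|p\|_2^2\le2\theta^2$ and
\[
\hat g_t\cdot(p_t-p)=\theta\,g_t\cdot(x_t-x),\qquad
\hat e_t\cdot(p-p_t)=\theta\,z_t(x).
\]
Apply \eqref{eq:sq} in dimension $n+1$ with error bound $\sqrt2GR$:
\begin{align*}
\theta\,\Lin_T(x)
&\le\theta^2\big(G^2R^2+W_T(x)\big)
+(n+1)\Big[384+39\log\Big(1+\frac{E_T}{8(n+1)G^2}\Big)\Big]\\
&\le\theta^2\big(G^2R^2+W_T(x)\big)+846\,n\log\Big(e+\frac{E_T}{nG^2}\Big).
\end{align*}
Divide by $\theta$, minimize over $\theta>0$, and note that $2\sqrt{846}<60$.
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}

Let $a_k=4^{-k}\bar s$ for $k\ge0$, and note that $n\bar s=GR\sqrt n$. The
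second construction below descends a tree according to the majority of each
block of random signs. This idea is due to \citet{BPS}. We let the block length
depend on the scale.

\begin{lemma}\label{lem:hard}
Let $\cK$ be the ball of radius $R$ and let $\tg_t=0$. There are random
sequences of $G$-Lipschitz convex losses and random comparators $u\in\cK$,
drawn independently of the learner, with the following properties.
\begin{enumerate}
\item[(a)] For any integer $1\le m\le n$: there are $m$ rounds, all gaps
$\gamma_t(u)$ are zero, and every learner has $\bE\,\Reg_T(u)\ge GR\sqrt m$.
\item[(b)] For any integers $N_0,\dots,N_{m-1}\ge0$: there are $nN_k$ rounds of
level $k$, each with $\gamma_t(u)\le a_k$, and every learner has
\[
\bE\,\Reg_T(u)\ge\frac n{10}\sum_{k<m}a_k\sqrt{N_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The $\sigma_t$ below are independent uniform signs, and $x^{(i)}$ denotes the
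$i$th coordinate of $x$. All losses will be nonnegative, so that
$\gamma_t(u)\le f_t(u)$. We use the fact that $\bE|y-\sigma_t\ell|\ge\ell$ for
any $y$ independent of $\sigma_t$.

(a) Let $f_t(x)=G|x^{(t)}-\sigma_tR/\sqrt m|$ and
$u=(R/\sqrt m)(\sigma_1,\dots,\sigma_m,0,\dots,0)$. The comparator has zero
loss. The learner's expected loss is at least $GR/\sqrt m$ in each round.

(b) Put $\ell_k=a_k/(2G)$, and treat the coordinates $i=1,\dots,n$ in turn.
Start from $c_0=0$. For $k=0,\dots,m-1$, play $N_k$ rounds with
\[
f_t(x)=G\,|x^{(i)}-c_k-\sigma_t\ell_k| .
\]
Let $S_k$ be the sum of the signs in this block, and set
$c_{k+1}=c_k+\sgn(S_k)\ell_k/2$, with $\sgn(0)=1$. Finally, set $u^{(i)}=c_m$.

Since $|c_m-c_{k+1}|\le\sum_{j>k}\ell_j/2=\ell_k/6$, we have
\[
\ell_k/3\le\sgn(S_k)\,(u^{(i)}-c_k)\le2\ell_k/3 .
\]
In particular $|u^{(i)}|\le\ell_0\le R/\sqrt n$, so $u\in\cK$. In block $k$,
\[
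f_t(u)=G\big(\ell_k-\sigma_t(u^{(i)}-c_k)\big)\le a_k .
\]
The total loss of $u$ in the block is at most $G\ell_k(N_k-|S_k|/3)$. The
learner's expected loss there is at least $G\ell_kN_k$. Khintchine's inequality
gives $\bE|S_k|\ge\sqrt{N_k/2}$. So the block contributes at least
$a_k\sqrt{N_k}/(6\sqrt2)\ge a_k\sqrt{N_k}/10$ to the expected regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowpsi}]
Lemma~\ref{lem:hard}(a) with $m=n$ gives $A\ge n\bar s$. Next, let
$q_k=a_k/(20\psi(a_k))$ and $N_k=\lfloor q_k^2\rfloor$. Since
$\sqrt{N_k}\le q_k$,
\[
\frac{a_k\sqrt{N_k}}{10}-N_k\psi(a_k)\ge\frac{a_k\sqrt{N_k}}{20}
\ge\frac{a_k(q_k-1)}{40}=\frac{a_k^2}{800\,\psi(a_k)}-\frac{a_k}{40},
\]
where we used $\sqrt{N_k}\ge\max\{q_k-1,0\}$. Average the assumed guarantee
over the construction of Lemma~\ref{lem:hard}(b), and let $m\to\infty$. As
$\sum_ka_k=4\bar s/3$, we obtain
\[
A\ge\frac n{800}\sum_{k\ge0}\frac{a_k^2}{\psi(a_k)}-\frac{n\bar s}{30}.
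\]
The function $s^2/\psi(s)$ is nondecreasing, so
$\int_{a_{k+1}}^{a_k}s\,ds/\psi(s)\le(\log4)\,a_k^2/\psi(a_k)$. Together with
$A\ge n\bar s$, this gives $\frac{31}{30}A\ge\cJ(\psi)/(800\log4)$, and the
claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
The upper bound follows from \eqref{eq:gap}, Theorem~\ref{th:sq} and the remark
after it. For the lower bound, note that the sequences of Lemma~\ref{lem:hard}
satisfy $E_T\le E$ whenever $T\le E/G^2$.

If $E<nG^2$, part (a) with $m=\lfloor E/G^2\rfloor$ gives $\cV\ge R\sqrt{E/2}$,
which suffices. Assume from now on that $E\ge nG^2$. Then part (a) gives
$\cV\ge GR\sqrt n$.

Let $\Lambda=R^2E/(nW)$, and set
\[
W'=\min\{W,R^2E/n\},\qquad
m=1+\lfloor\log_{16}\max\{\Lambda,1\}\rfloor,\qquad
N_k=\Big\lfloor\frac{W'}{nma_k^2}\Big\rfloor .
\]
The sequence of part (b) has $\sum_t\gamma_t(u)^2\le W'\le W$. Its length is
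\[
n\sum_{k<m}N_k\le\frac{16^{m-1}W'}{\bar s^2}
\le\frac{nW'\max\{\Lambda,1\}}{G^2R^2}=\frac E{G^2}.
\]
Using $\sqrt{\lfloor y\rfloor}\ge\sqrt y-1$, we get
\[
\cV\ge\frac n{10}\sum_{k<m}\Big(\sqrt{\frac{W'}{nm}}-a_k\Big)
\ge\frac{\sqrt{nmW'}}{10}-\frac2{15}GR\sqrt n .
\]
Finally, $W\log(1+\Lambda)\le3mW'$. If $\Lambda\le1$, this holds because
$W\Lambda=W'$. If $\Lambda>1$, it holds because $W'=W$ and $1+\Lambda\le17^m$.
Combining the last display with $\cV\ge GR\sqrt n$ shows that $\cV$ is at least
an absolute constant times $GR\sqrt n+\sqrt{nW\log(1+\Lambda)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:adapt}}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
For a sign sequence $\sigma$, let $X(\sigma)=A_--\bE\,\Reg_T(-1)\ge0$, where the
expectation is over the learner's randomness. For uniform signs, $\Reg_T(-1)$
has mean zero. So $X$ has mean $A_-$, and in particular $A_-\ge0$.

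Let $S=\sum_t\sigma_t$ and $\pi=\Pr(S\le-\lambda)$, where $0<\lambda\le T$. Some
sequence with $S\le-\lambda$ has $X\le A_-/\pi$. Since
$\Reg_T(1)=\Reg_T(-1)-2S$, this sequence shows that
\[
A_+\ge2\lambda-A_-/\pi .
\]
If $A_+\le C\sqrt T$ with $C>0$, take $\lambda=C\sqrt T$. Then
$A_-\ge\pi C\sqrt T$, and $\pi$ tends to a positive constant by the central
limit theorem.

If $A_-\le T^{1/4}$, take $\lambda=\frac12\sqrt{T\log T}$. The moderate
deviation estimate for the binomial distribution gives $\pi=T^{-1/8+o(1)}$.
Hence $A_+\ge\sqrt{T\log T}-T^{3/8+o(1)}$.
\end{proof}

\end{document}
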